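# Between Parameter Transfer and Sample Transfer: The Exact Tradeoff Among Bits, Samples and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning task can pass to its successor a trained parameter vector, its training samples, or anything in between. We determine how the size of what is passed controls the number of samples needed, in a sequence of overparameterized linear regression tasks with $p$ Gaussian features. Each task may perform arbitrary computation but forwards at most $B$ bits. Suppose the tasks are noiseless, share one ground truth and have $o(p)$ samples each. We prove that the number of samples necessary and sufficient for relative error $\varepsilon$ is
$$(1+o(1))\,\frac{p^3\log_2(1/\varepsilon)}{6B}$$
whenever $p^2+p\log(1/\varepsilon)\ll B\ll p^2\log(1/\varepsilon)$. Below this threshold the success probability is exponentially small. With one sample per task, this is a sharp memory–sample tradeoff for linear regression, in the range that begins where earlier tradeoffs, stated for $B=O(p^2)$, end. The lower bound is nonasymptotic and controls the total number of bits forwarded. It also shows that, in every fixed dimension, Gaussian elimination uses the least possible cumulative memory at high accuracy, including the leading constant.

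## 1 Introduction

Knowledge can be moved from one task to another by sending parameters or by sending samples. Parameters are cheap to send and samples are more informative. Ju, Lin, Squillante, Liang and Shroff [1] start from this contrast. They compute the generalization error of two parameter-transfer rules in Gaussian linear regression and leave sample transfer for future work.

The contrast is largest when the tasks agree and the noise is small. Suppose each task has $n\ll p$ noiseless samples. By [1, Theorem 3], fine-tuning multiplies the expected squared error by $1-n/p$ per task. It therefore needs about $2p\ln(1/\varepsilon)$ samples to reach relative error $\varepsilon$. Pooling needs only $p$ samples, but it forwards on the order of $p^2\log(1/\varepsilon)$ bits. Many designs lie between the two, such as replay buffers, sketches and quantized curvature matrices. Analyzing them one at a time cannot tell us how much a given budget is worth.

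In this paper we optimize over all transfer rules. Between the two extremes, *the product of the bit budget and the sample count is $\frac16p^3\log_2(1/\varepsilon)$*. The optimum is attained by *transferring an estimate together with an uncertainty ellipsoid whose axes decrease geometrically*. For the lower bound, we compare the samples that produced a message with fresh samples, and then follow this comparison along the sequence of tasks.

### 1.1 Related Work

Particular transfer rules in overparameterized regression are analyzed in [1, 2]. Repeated fine-tuning is a block Kaczmarz iteration [3], and the linear convergence of randomized Kaczmarz is classical [4]. These works do not bound the performance of arbitrary rules.

Raz [5] proved that learning parities from polynomially many samples requires quadratic memory. Dagan, Kur and Shamir [6] proved quadratic space bounds for linear prediction in a streaming setting. Cumulative memory, the sum of the memory sizes over time, is studied for other problems in [7].

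The closest works are those of Sharan, Sidford and Valiant [8] and OpenAI [9, 10]. For nearly noiseless Gaussian regression and small enough $\varepsilon$, [8] shows that $p^2/4$ bits of memory force $\Omega(p\log\log(1/\varepsilon))$ samples. The preprints [9, 10] obtain the optimal order $p\log(1/\varepsilon)$ for exact labels and a uniformly random unit vector. As announced, [10] covers $o(p^2)$ bits, and [9] covers $Ap^2$ bits for each fixed $A$, with a constant depending on $A$. Our bound recovers this order under a Gaussian prior, and we do not claim that regime as new. Our contribution is the dependence on the budget all the way to sample transfer, with the exact constant, a matching scheme, and the cumulative form.

Several ingredients have earlier sources. High moments of random projections are used in [8], and the inverse powers of distances in Lemma 1 come from the energy method for projection theorems [11]. Summing over time the information that a state holds about past inputs follows [12]. Our scheme builds on ellipsoidal state estimation [13].

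## 2 System Model

### 2.1 Ground truth

There are $T$ tasks with a common parameter $\theta\sim\mathcal N(0,I_p)$. Task $t$ observes
$$X_t\in\mathbb R^{n\times p},\qquad y_t=X_t\theta .$$
All feature entries are independent $\mathcal N(0,1)$ variables, independent of $\theta$. Each task is overparameterized, so $1\le n<p$. The total sample count is $N=nT$.

**Remark 1.** This is the most favorable case of the model in [1], so our lower bounds extend to the other cases. A learner can itself add label noise, task-specific features, or task offsets independent of $\theta$.

### 2.2 Options of transfer

A *scheme* starts from a constant $M_0$ and computes
$$M_t=f_t(M_{t-1},X_t,y_t)\quad(1\le t<T),\qquad \hat\theta=f_T(M_{T-1},X_T,y_T).$$
The message $M_t$ takes at most $2^{B_t}$ values, where $B_t\le B$. The $f_t$ are arbitrary measurable maps. They read their own samples exactly and may use unlimited shared randomness independent of the data.

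Finite-precision versions of fine-tuning (Option B of [1]) and of sample transfer are schemes. For $n=1$, a scheme is a one-pass algorithm with $B$ bits of memory between samples.

### 2.3 Performance evaluation

A scheme *succeeds* if $\|\hat\theta-\theta\|\le\varepsilon\sqrt p$, where $0<\varepsilon\le1/10$. Let $N^*$ be the least $N$ for which some scheme with budget $B$ succeeds with probability at least $2/3$.

We write $\log$ for $\log_2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Main Results for Budgeted Transfer

We give a lower bound, a matching scheme, and the resulting tradeoff.

**Theorem 1 (lower bound).** Let $k_u=\max\{p-un,0\}$. Every scheme that succeeds with probability at least $e^{-p}$ satisfies
$$\sum_{t=1}^{T-1}B_t\ \ge\ \log\frac1\varepsilon\,\sum_{u\ge1}\frac{k_u(k_u+3)}2\ -\ CT\,\frac{p^2}{n}\bigl(p+\log(2+B)\bigr). \tag{1}$$

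**Theorem 2 (ellipsoid transfer).** There is an absolute constant $C_0$ with the following property. Let $L\ge2$ be an integer, $p\ge C_0L^2$, $w\ge2C_0\log L$ and $b=\lceil p/(L-\frac12)\rceil$. There is a scheme with $n=1$,
$$B\le\Bigl(1+\frac CL\Bigr)\frac{wp^3}{6b}+Cp\log\frac1\varepsilon,\qquad N\le\frac{b\log(1/\varepsilon)}{w-C_0\log L}+Cp,$$
that fails with probability at most $CNe^{-cb}$.

**Theorem 3 (the tradeoff).**

(a) For all $n\le p/2$, all $B$ and all $\varepsilon\le1/10$,
$$N^*\ \ge\ c\Bigl(p+\frac{p^3\log(1/\varepsilon)}{B+p^2}\Bigr).$$

(b) Let $p\to\infty$ with
$$n=o(p),\qquad p^2+p\log(1/\varepsilon)=o(B),\qquad B=o\bigl(p^2\log(1/\varepsilon)\bigr).$$
Put $N_0=p^3\log(1/\varepsilon)/(6B)$. Some scheme with $(1+o(1))N_0$ samples succeeds with probability tending to one. For each fixed $a<1$ and all large $p$, every scheme with at most $aN_0$ samples succeeds with probability less than $e^{-p}$. In particular,
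$$N^*=(1+o(1))\,\frac{p^3\log(1/\varepsilon)}{6B}.$$
Part (b) also holds with independent $\mathcal N(0,\sigma^2)$ label noise if $\sigma\le\varepsilon^2$.

The proofs are in Appendices B, C and D. We now discuss what the theorems say about transfer.

### 3.1 Insights for all schemes

**(1) Above $p^2$ bits, doubling the budget halves the samples.** For $B=O(p^2)$, part (a) says that fine-tuning is optimal up to a constant factor. In the range of part (b), bits and samples are inversely proportional. The condition $B\gg p\log(1/\varepsilon)$ only asks that the estimate itself occupy a small part of the message.

**(2) Sample transfer cannot be substantially compressed.** By part (a), a scheme using $O(p)$ samples as $\varepsilon\to0$ needs $\Omega(p^2\log(1/\varepsilon))$ bits. This is the size of $p$ samples written to accuracy $\varepsilon$.

**(3) Uneven message sizes do not avoid the cost.** The left side of (1) is the total number of bits. The largest message enters only through a logarithm in the error term.

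### 3.2 Insight behind the constant

Take $n=1$. Let $J_t(m)$ be the information that $M_t$ gives about $\theta$ to someone who already holds $m$ fresh samples. Up to the error term, we prove
$$B_t\ \ge\ \sum_{m<p}\bigl[J_t(m)-J_{t-m}(m)\bigr].$$
Thus a gain in $J(m)$ is charged to $m$ consecutive messages. Success requires $J(m)$ to reach about $(p-m)\log(1/\varepsilon)$. The total cost is therefore $\sum_m m(p-m)\log(1/\varepsilon)\approx\frac16p^3\log(1/\varepsilon)$.

## 4 Further Discussion

### 4.1 Can any rule forward less than Gaussian elimination?

After $j$ equations, the reduced row echelon form contains $j(p+1-j)$ free numbers, counting the right-hand side. The sum over $j<p$ is $p(p-1)(p+4)/6$. No encoding, however nonlinear, improves this count, even with extra samples.

**Proposition 1.** Fix $p\ge2$, $n=1$ and $T\ge p$. As $\varepsilon\to0$, the least value of $\sum_{t<T}B_t$ among schemes that succeed with probability at least $2/3$ is
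$$\frac{p(p-1)(p+4)}6\,\log\frac1\varepsilon+O_{p,T}\Bigl(\log\log\frac1\varepsilon\Bigr).$$

### 4.2 What should be transferred under a fixed budget?

Elimination holds about $p^2/6$ numbers on average but $p^2/4$ at its peak. Restarting it on successive residuals therefore leaves a third of a fixed budget unused.

The scheme of Theorem 2 overlaps the eliminations that belong to different digits of $\theta$. Its message is an estimate and a nested family of subspaces, with the most recently observed directions known most accurately. Every stage of elimination is in progress at once, so the message size stays nearly constant.

## 5 Conclusion

We have determined the optimal number of samples for budgeted transfer in Gaussian linear regression, including its constant, in the range between quadratic budgets and sample transfer. The same lower bound identifies Gaussian elimination as optimal in cumulative memory.

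Three questions remain. We do not determine the constant in $N^*$ when $B=\Theta(p^2)$, $N=\Theta(p)$ or $n=\Theta(p)$. The matching scheme searches a net, and we have not given an efficient implementation. Finally, substantial noise or task dissimilarity adds a statistical cost that our lower bound does not measure.

## References

[1] P. Ju, S. Lin, M. S. Squillante, Y. Liang, N. B. Shroff. Generalization performance of transfer learning: Overparameterized and underparameterized regimes. arXiv:2306.04901, 2023.

[2] Y. Dar, R. G. Baraniuk. Double double descent: On generalization errors in transfer learning between linear regression tasks. *SIAM J. Math. Data Sci.*, 2022.

[3] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

[4] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.

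[5] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

[6] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[7] P. Beame, N. Kornerup. Cumulative memory lower bounds for randomized and quantum computation. *ICALP*, 2023.

[8] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[9] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[10] OpenAI. Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[11] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.

[12] M. Braverman, S. Garg, D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

[13] F. C. Schweppe. Recursive state estimation: Unknown but bounded errors and system inputs. *IEEE Trans. Automat. Control*, 1968.

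[14] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

---

# Supplemental Material

## A Some useful lemmas

Entropies and divergences are in nats. For a random vector or matrix $U$, define
$$D(U\mid S)=\mathbb E\,\mathrm{KL}\bigl(\mathrm{law}(U\mid S)\,\big\|\,\text{standard Gaussian}\bigr).$$
For $X$ of full row rank, let $\gamma_{X,y}$ be the standard Gaussian law conditioned on $Xx=y$. The *residual information* is
$$R_\theta(S;X)=\mathbb E\,\mathrm{KL}\bigl(\mathrm{law}(\theta\mid S,X,X\theta)\,\big\|\,\gamma_{X,X\theta}\bigr).$$
We omit the subscript when it is $\theta$. We use three standard facts.

* **(F1)** If $\bar X$ is $X$ with its rows orthonormalized, the chain rule gives $D(\theta\mid S,X)=D(\bar X\theta\mid S,X)+R(S;X)$.
* **(F2)** If $S$ is a function of $(S',X,X\theta)$, convexity gives $R(S;X)\le R(S';X)$.
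* **(F3)** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$.

The symbol $G_r$ denotes a standard Gaussian matrix with $r$ rows, independent of everything else. We write $[A;G]$ for stacked matrices. For a positive random variable $x$, put $\ell(x)=\mathbb E\ln(\sqrt p/x)$.

In Lemmas 1 and 3, $\theta\in\mathbb R^k$ and $A\in\mathbb R^{b\times k}$, with $0\le b<k\le p$. The triple $(S,\theta,A)$ has an *arbitrary* joint law with $K=D(\theta,A\mid S)<\infty$. Put
$$\eta=p+\mathbb E\|\theta\|^2+\ln(2+K).$$

**Lemma 1 (posterior copies).** Let $1\le s\le k-b$ and $0\le r_1,\dots,r_s<k-b$. Let $Z_j=[A;G^{(j)}]$, where the $G^{(j)}$ are fresh independent standard Gaussian matrices with $r_j$ rows. Given all these variables, draw $\theta_j$ from $\mathrm{law}(\theta\mid S,Z_j,Z_j\theta)$, independently over $j$. Set
$$\Delta_j=\theta_j-\theta,\qquad \rho_j=\|\Delta_j\|,\qquad \delta_j=\mathrm{dist}\bigl(\Delta_j,\mathrm{span}(\Delta_1,\dots,\Delta_{j-1})\bigr),$$
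and $\Pi_j=(S,\theta,\theta_1,\dots,\theta_{j-1})$. Then
$$\sum_j\bigl[D(\theta_j\mid\Pi_j)-r_j\ell(\rho_j)-b\,\ell(\delta_j)\bigr]\le D(A\mid S,\theta)+\sum_jR(S;Z_j)+\frac s2\,\mathbb E\|\theta\|^2. \tag{2}$$
Moreover, $\ln\rho_j$ and $\ln\delta_j$ are integrable, and $H(\lceil\ln\rho_j\rceil,\lceil\ln\delta_j\rceil)\le C\eta$.

*Proof.* Define a reference law $Q_\theta$ as follows. The matrices $A,G^{(1)},\dots,G^{(s)}$ are independent and standard Gaussian. Given them, the $\theta_j$ are independent with laws $\gamma_{Z_j,Z_j\theta}$. By the chain rule, the expected divergence from $Q_\theta$ of the true law given $(S,\theta)$ is
$$Y=D(A\mid S,\theta)+\sum_jR(S;Z_j)\le(p+1)K .$$

*Small distances.* Under $Q_\theta$, fix $A$ and $\Delta_1,\dots,\Delta_{j-1}$. Since $j\le k-b$, there is a unit vector $v\in\ker A$ orthogonal to these differences. The space $\ker Z_j$ is a uniformly random subspace of $\ker A$ of dimension at least one. Let $P$ project onto it. Given $Z_j$, the variable $v^\top\Delta_j$ is normal with variance $\|Pv\|^2$. Hence
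$$\mathbb E_{Q_\theta}\delta_j^{-1/2}\le C\,\mathbb E\|Pv\|^{-1/2}\le Cp^{1/4}.$$
By (F3), the true law satisfies $\mathbb E\ln(1+\delta_j^{-1/2})\le Y+\ln(1+Cp^{1/4})$. Also $\delta_j\le\rho_j$, and $\mathbb E\rho_j^2\le4\mathbb E\|\theta\|^2$ because $\theta_j$ has the law of $\theta$. This proves integrability. The entropy bound follows because an integer variable $V$ has $H(V)\le C+2\ln(1+\mathbb E|V|)$.

*The reference density.* Let $\varphi_Z$ be the density of $Zx$ for standard Gaussian $x$. Under $Q_\theta$, the density of $(\theta_1,\dots,\theta_s)$ relative to the standard Gaussian law is
$$q_\theta=\mathbb E_{A,G}\prod_j\frac{\boldsymbol\delta(Z_j\Delta_j)}{\varphi_{Z_j}(Z_j\theta)},$$
where $\boldsymbol\delta$ is the Dirac measure. To justify this, restrict to the open set where the $Z_j$ have full row rank and the $\Delta_j$ are linearly independent. This set has full $Q_\theta$ measure by the previous step. On it, the map $(Z_j\Delta_j)_j$ is a submersion in the matrices alone and in the differences alone. The coarea formula therefore allows integration in either order.

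If $Z$ has $m$ rows, Hadamard's inequality gives
$$\varphi_Z(Z\theta)^{-1}\le(2\pi)^{m/2}e^{\|\theta\|^2/2}\prod_{\text{rows }z\text{ of }Z}\|z\|.$$
After this substitution, the expectation factors over rows. A row $a$ of $A$ contributes
$$(2\pi)^{s/2}\,\mathbb E\Bigl[\|a\|^s\prod_j\boldsymbol\delta(a^\top\Delta_j)\Bigr]=\frac{\mathbb E\chi_{k-s}^s}{\prod_j\delta_j}\le\frac{p^{s/2}}{\prod_j\delta_j}.$$
Here $\prod_j\delta_j$ is the volume spanned by the $\Delta_j$. We also used $(\mathbb E\chi_m^s)^2\le\prod_{i=0}^{s-1}(m+2i)\le(m+s)^s$. In the same way, a row of $G^{(j)}$ contributes at most $\sqrt p/\rho_j$. Thus
$$q_\theta\le e^{s\|\theta\|^2/2}\prod_j(\sqrt p/\rho_j)^{r_j}(\sqrt p/\delta_j)^b .$$
Discarding the matrices cannot increase divergence, so $Y\ge\sum_jD(\theta_j\mid\Pi_j)-\mathbb E\ln q_\theta$. This gives (2). ∎

**Lemma 2 (volume bound).** Let $\xi\in\mathbb R^k$ be random, with $k\le p$. Let $\Pi$ determine a point $x_0$ and an $r$-dimensional subspace $W$. Put $\rho=\|\xi-x_0\|$ and $\delta=\mathrm{dist}(\xi-x_0,W)$, and suppose their logarithms are integrable. For any random $(r+b)\times k$ matrix $X$ of full row rank,
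$$D(\xi\mid\Pi,X)\ \ge\ R_\xi(\Pi;X)+r\,\ell(\rho)+b\,\ell(\delta)-Cp-H(\lceil\ln\rho\rceil,\lceil\ln\delta\rceil).$$
When $b=0$, both $W$ and $\delta$ are omitted.

*Proof.* Choose an $r$-dimensional subspace of $\mathbb R^{r+b}$ containing $\bar XW$. The component of $\bar X(\xi-x_0)$ in this subspace has norm at most $\rho$. Its orthogonal component has norm at most $\delta$.

Given $\Pi$, $X$ and the two rounded logarithms, $\bar X\xi$ therefore lies in a known product of two balls, of radii at most $e\rho$ and $e\delta$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}\le e^{Cp}p^{-m/2}$. Hence the differential entropy satisfies
$$h(\bar X\xi\mid\Pi,X)\le-r\,\ell(\rho)-b\,\ell(\delta)+Cp+H(\lceil\ln\rho\rceil,\lceil\ln\delta\rceil).$$
Now use $D(\bar X\xi\mid\Pi,X)\ge-h(\bar X\xi\mid\Pi,X)$ and (F1). ∎

The next lemma compares samples that may have influenced $S$ with fresh ones. The sharp constant depends on the fact that (3) charges $D(A\mid S,\theta)$ only once for the whole sum.

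**Lemma 3 (used and fresh samples).** For $1\le b<k$,
$$\sum_{r=0}^{k-b-1}\bigl[R(S;G_{b+r})-R(S;[A;G_r])\bigr]\le D(A\mid S,\theta)+Cp\eta, \tag{3}$$
$$R(S;A)\le R(S;G_b)+D(A\mid S,\theta)+C\eta. \tag{4}$$

*Proof.* For (3), use Lemma 1 with $s=k-b$ and $r_j=j-1$. Apply Lemma 2 with
$$\xi=\theta_j,\quad \Pi=\Pi_j,\quad x_0=\theta,\quad W=\mathrm{span}(\Delta_1,\dots,\Delta_{j-1}),$$
and a fresh matrix $X=G_{b+j-1}$. The pair $(S,\theta_j)$ has the law of $(S,\theta)$, so (F2) gives $R_{\theta_j}(\Pi_j;X)\ge R(S;G_{b+j-1})$. Consequently,
$$D(\theta_j\mid\Pi_j)-(j-1)\ell(\rho_j)-b\,\ell(\delta_j)\ge R(S;G_{b+j-1})-C\eta .$$
Substituting this into (2) proves (3).

For (4), use Lemma 1 with no shared rows, $s=1$ and $r_1=b$. It gives
$$D(\theta_1\mid S,\theta)-b\,\ell(\rho_1)\le R(S;G_b)+C\eta .$$
Given $S$, the pair $(\theta,\theta_1)$ is exchangeable. Given $(S,\theta)$, the variables $\theta_1$ and $A$ are independent. Therefore
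$$D(\theta\mid S,\theta_1,A)=D(\theta\mid S,\theta_1)+I(\theta;A\mid S,\theta_1)\le D(\theta_1\mid S,\theta)+D(A\mid S,\theta).$$
Finally, apply the one-ball case of Lemma 2 with $\xi=\theta$, $\Pi=(S,\theta_1)$, $x_0=\theta_1$ and $X=A$. Together with (F2), it gives
$$D(\theta\mid S,\theta_1,A)\ge R(S;A)+b\,\ell(\rho_1)-C\eta .$$
The last three displays imply (4). ∎

For the upper bound we need two published estimates.

* **(M1)** [14, Corollary 5.35] The singular values of an $m\times m'$ standard Gaussian matrix, $m\ge m'$, lie in $[\sqrt m-\sqrt{m'}-t,\ \sqrt m+\sqrt{m'}+t]$ with probability at least $1-2e^{-t^2/2}$.
* **(M2)** [15, Theorem 4.4.5] An $m\times m'$ matrix with independent centered entries bounded by $u$ has norm at most $Cu(\sqrt m+\sqrt{m'}+t)$ with probability at least $1-2e^{-t^2}$.

**Lemma 4 (a net of ellipsoids).** Let $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_p>0)$. There is a set $\mathcal O$ of orthogonal matrices with
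$$\log|\mathcal O|\le\sum_{i<j}\log(\lambda_i/\lambda_j)+Cp^2$$
such that every orthogonal $O$ has some $\hat O\in\mathcal O$ with $\|\Lambda\hat Ox\|\le e\|\Lambda Ox\|$ for all $x$.

*Proof.* The function
$$\ln\max\bigl\{\|\Lambda O'O^\top\Lambda^{-1}\|,\ \|\Lambda OO'^\top\Lambda^{-1}\|\bigr\}$$
is a right-invariant pseudometric on the orthogonal group. Let $\mathcal O$ be a maximal set with pairwise distances greater than one. It has the approximation property. Its size is at most the reciprocal of the Haar probability of a ball of radius $1/2$.

The ball around the identity contains $\exp\Omega$ for every antisymmetric $\Omega$ with $\|\Lambda\Omega\Lambda^{-1}\|\le1/2$. Draw the $\Omega_{ij}$, $i<j$, independently and uniformly subject to $|\Omega_{ij}|\le c\lambda_j/(\lambda_i\sqrt p)$. All entries of $\Omega$ and of $\Lambda\Omega\Lambda^{-1}$ are then bounded by $c/\sqrt p$. Apply (M2) to their triangular parts. For small $c$, both norms are at most $1/2$ with probability at least $1/2$.

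On $\|\Omega\|\le1/2$, the exponential map is injective and has Jacobian at least $e^{-Cp^2}$. In these coordinates, the group has volume
$$\prod_{j\le p}\mathrm{area}(\mathbb S^{j-1})\le e^{Cp^2}p^{-p(p-1)/4}.$$
The ball thus has Haar probability at least $e^{-Cp^2}\prod_{i<j}\lambda_j/\lambda_i$. ∎

## B Proof of Theorem 1

Fix the scheme's randomness so that its success probability remains at least $e^{-p}$. Put
$$L=\lfloor(p-1)/n\rfloor,\qquad \beta_t=B_t\ln2,\qquad \eta_*=p+\log(2+B).$$
Add $L$ unused tasks with indices $t\le0$, and let $M_t$ be constant for $t\le0$. Write $X_{s:t}$ for the stack of $X_s,\dots,X_t$.

**From now on, all laws are conditioned on success.** Fresh matrices $G_r$ remain independent and standard Gaussian. The conditioned law has divergence at most $p$ from the original law. It follows that, for $1\le t<T$ and $s<t'\le T$,
$$D(\theta,\text{all features}\mid M_t)\le p+\beta_t,\qquad D(X_{s+1:t'}\mid\theta,M_s)\le p,\qquad \mathbb E\|\theta\|^2\le Cp. \tag{5}$$
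The first bound uses $H(M_t)\le\beta_t$. The second uses the original independence of $X_{s+1:t'}$ from $(\theta,M_s)$. The third is (F3) with $f=\|\theta\|^2/4$.

Define
$$J_t(m)=R(M_t;G_m),\qquad F_t(l,m)=R\bigl(M_t;[X_{t-l+1:t};G_{m-ln}]\bigr)\quad(ln\le m<p).$$
In $F_t(l,m)$, the $m$ conditioning samples include those of the last $l$ tasks. In particular $F_t(0,m)=J_t(m)$. By (F1), $0\le J_t(m)\le J_t(0)=D(\theta\mid M_t)$, and this is at most $p$ when $t\le0$.

### Replacing the samples of one task

Fix $1\le t<T$ and $0\le l<L$. Condition on $X'=X_{t-l+1:t}$ and $X'\theta$, and choose orthonormal coordinates on $\ker X'$. Apply (3) with $k=p-ln$, $b=n$ and $S=M_t$. The vector is the projection of $\theta$ onto $\ker X'$, and $A$ is the restriction of $X_{t-l}$ to that space.

The discarded components of a fresh matrix are independent of everything else, so they do not affect residual information. Restoring the discarded components of $X_{t-l}$ can only increase the subtracted terms, by (F2). It can also only increase the divergence on the right. Now average over the conditioning. By (5) and Jensen's inequality, the average of $\eta$ is at most $C\eta_*$. We obtain
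$$\sum_{m=(l+1)n}^{p-1}\bigl[F_t(l,m)-F_t(l+1,m)\bigr]\le D(X_{t-l}\mid\theta,M_t,X_{t-l+1:t})+Cp\eta_* . \tag{6}$$

### The cost of one message

Sum (6) over $0\le l<L$, and put $l_m=\lfloor m/n\rfloor$. For each $m$, the left side telescopes to $J_t(m)-F_t(l_m,m)$. By the chain rule and (5), the divergences on the right sum to at most $p+\beta_t-J_t(0)$.

The message $M_t$ is a function of $M_{t-l_m}$ and the samples of the last $l_m$ tasks. Hence (F2), (4) and (5) give
$$F_t(l_m,m)\le R\bigl(M_{t-l_m};[X_{t-l_m+1:t};G_{m-l_mn}]\bigr)\le J_{t-l_m}(m)+C\eta_* .$$
Therefore
$$\beta_t\ \ge\ J_t(0)+\sum_{m=n}^{p-1}\bigl[J_t(m)-J_{t-l_m}(m)\bigr]-CLp\eta_* . \tag{7}$$

### Summing over tasks

We have
$$\sum_{t=1}^{T-1}\bigl[J_t(m)-J_{t-l_m}(m)\bigr]=\sum_{u=1}^{l_m}\bigl[J_{T-u}(m)-J_{1-u}(m)\bigr].$$
All $J$ terms are nonnegative, and those with nonpositive time index are at most $p$. Summing (7) thus yields
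$$\sum_{t=1}^{T-1}\beta_t\ \ge\ \sum_{u=1}^L\Bigl[J_{T-u}(0)+\sum_{m=un}^{p-1}J_{T-u}(m)\Bigr]-CTLp\eta_* . \tag{8}$$

### Using success

A standard Gaussian law on a $k$-dimensional affine space gives any ball of radius $\varepsilon\sqrt p$ mass at most
$$\varepsilon^k(ep/k)^{k/2}\le\varepsilon^ke^{p/2}. \tag{9}$$
Let $un\le m<p$ and $A=[X_{T-u+1:T};G_{m-un}]$. The triple $(M_{T-u},A,A\theta)$ determines $\hat\theta$. Since we conditioned on success, the law of $\theta$ given this triple is supported on such a ball. By (9),
$$R(M_{T-u};A)\ge(p-m)\ln(1/\varepsilon)-p/2 .$$
Applying (4) and (5), we get
$$J_{T-u}(m)\ge(p-m)\ln(1/\varepsilon)-C\eta_* .$$
Insert this into (8), using also $J_{T-u}(0)\ge J_{T-u}(un)$. For each $u$, the coefficient of $\ln(1/\varepsilon)$ is
$$k_u+\frac{k_u(k_u+1)}2=\frac{k_u(k_u+3)}2 .$$
Since $L\le p/n$, dividing by $\ln2$ proves (1). ∎

## C Proof of Theorem 2

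### The message

The choice of $b$ and the bound $p\ge C_0L^2$ give
$$b/4\le p-(L-1)b\le b/2 .$$
Split the coordinates into $L-1$ groups of size $b$ and one final group. Let $\Lambda$ be diagonal with entry $2^{(L-j)w}$ on group $j$, and take $\mathcal O$ from Lemma 4.

The scheme works in blocks of $b$ samples. Between blocks it stores a vector $\mu$ and a matrix $O\in\mathcal O$ satisfying
$$\|\Lambda O(\theta-\mu)\|\le r, \tag{10}$$
where the radius $r$ follows a deterministic schedule. Initially $\mu=0$ and $r=2\sqrt p\,2^{(L-1)w}$, which is valid if $\|\theta\|\le2\sqrt p$. The scheme outputs $\mu$ once $r\le\varepsilon\sqrt p$.

For $0\le j<L$, let $V_j$ be the span of the first $jb$ rows of $O$. Write $P_V$ for the orthogonal projection onto $V$. Then (10) implies
$$\|\theta-\mu\|\le r,\qquad \|P_{V_j}(\theta-\mu)\|\le r2^{-(L-j)w}.$$

### Reading a block

Let $(X,y)$ be the next block. As its samples arrive, store two rounded arrays.

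* Round each entry of $X$ to the nearest multiple of $c2^{-Lw}$. Let $U$ be the result divided by $\sqrt p$.
* Round each entry of $(y-X\mu)/\sqrt p$ to the nearest multiple of $r2^{-Lw}/(2\sqrt p)$. Call the result $z$.

The matrix $X$ is independent of $O$. Its rounding errors are independent, symmetric and bounded. Also $\dim V_{L-2}^\perp\ge5b/4$ and $\dim V_{L-1}^\perp\le b/2$. By (M1) and (M2), with probability at least $1-Ce^{-cb}$ we have
$$\|U-X/\sqrt p\|\le\tfrac12\,2^{-Lw},\qquad \|U\|\le4,$$
and
$$\|P_{V_{L-2}^\perp}U^\top a\|\ge\frac cL\|a\|\quad(a\in\mathbb R^b),\qquad \|Ux\|\ge\frac cL\|x\|\quad(x\in V_{L-1}^\perp). \tag{11}$$
Here a large $C_0$ makes the rounding error smaller than the singular value bounds from (M1). On this event, $\|U(\theta-\mu)-z\|\le\frac34r2^{-Lw}$.

### Updating the ellipsoid

Choose any $\mu'$ with
$$\|\Lambda O(\mu'-\mu)\|\le r,\qqu\|U(\mu'-\mu)-z\|\le r2^{-Lw}.$$
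Such a point exists because $\theta$ is one. The new error $x=\theta-\mu'$ satisfies
$$\|P_{V_j}x\|\le2r2^{-(L-j)w},\qquad \|Ux\|\le2r2^{-Lw}. \tag{12}$$

For $1\le j<L$, set $V_j'=V_{j-1}+\mathrm{row}(U)$. By the first part of (11), this space has dimension $jb$. Moreover, each of its unit vectors has the form $v+U^\top a$ with $v\in V_{j-1}$ and $\|v\|,\|a\|\le CL$. Hence
$$\|P_{V_j'}x\|\le CLr\,2^{-(L-j+1)w}.$$
The second part of (11), together with (12), gives
$$\|x\|\le\|P_{V_{L-1}}x\|+CL\bigl(\|Ux\|+4\|P_{V_{L-1}}x\|\bigr)\le CLr\,2^{-w}.$$

Choose an orthogonal $O'$ whose first $jb$ rows span $V_j'$ for every $j<L$. Summing over the $L$ groups gives $\|\Lambda O'x\|\le CL^2r2^{-w}$.

Replace $O'$ by its approximation in $\mathcal O$, and round the entries of $\mu'$ to multiples of $\varepsilon2^{-(L+1)w}$. The first operation multiplies the bound by at most $e$. The second adds at most $r2^{-w}$, since $r>\varepsilon\sqrt p$. For large $C_0$, the invariant (10) now holds with
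$$r'=2^{-(w-C_0\log L)}\,r .$$
The scheme therefore stops after at most $\log(1/\varepsilon)/(w-C_0\log L)+CL$ blocks. This gives the sample bound, and a union bound gives the failure probability.

### Counting bits

By Lemma 4, the matrix $O$ takes at most
$$w\sum_{j=1}^{L-1}jb(p-jb)+Cp^2\le\frac{wp^3}{6b}+Cwp^2$$
bits. The other stored quantities are bounded on the good events:

* The rounded feature matrix has Frobenius norm at most $4\sqrt{bp}$. Counting lattice points shows that it takes $O(bpLw)$ bits.
* The entries of $z$ are $O(r)$, so $z$ takes $O(b(Lw+\log p))$ bits.
* The center has norm $O(2^{Lw}\sqrt p)$, so it takes $O(p(Lw+\log(1/\varepsilon)))$ bits.

If a stored quantity exceeds its range or an update is undefined, the scheme enters one extra failure state. Since $bL=\Theta(p)$, the total is at most $wp^3/(6b)+Cwp^2+Cp\log(1/\varepsilon)$, which is the stated budget. ∎

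## D Proof of Theorem 3

Let $b<p$ be a multiple of $n$. Add fewer than $b$ unused samples and merge consecutive tasks into tasks of size $b$. We have
$$\frac12\sum_{u\ge1}(p-ub)_+^2\ge\frac{(p-b)^3}{6b}.$$
By Theorem 1, every scheme with success probability at least $e^{-p}$ therefore satisfies
$$N+b\ \ge\ \frac{(p-b)^3\log(1/\varepsilon)}{6\bigl(B+Cp^2(p+\log(2+B))/b\bigr)}. \tag{13}$$

**Part (a).** Choose $b\in[p/4,p/2]$. If $N\le p/2$, then (9) bounds the success probability by $(e\varepsilon)^{p/2}<2/3$, even with access to all samples. Hence $N+b\le2N$. Since $p\log(2+B)\le C(B+p^2)$, the claim follows from (13) and $N>p/2$.

**Part (b), lower bound.** The hypotheses give $p(p+\log(2+B))=o(B)$ and $N_0/p\to\infty$. Choose $b=o(p)$ with $b/p$ tending to zero slowly enough that the error term in the denominator of (13) is $o(B)$. Then (13) gives $N\ge(1-o(1))N_0$.

**Part (b), upper bound.** Take $L\to\infty$ with $L\le p^{1/4}$ and $L^2\le B/p^2$, and let $b$ be as in Theorem 2. Since $p\log(1/\varepsilon)=o(B)$, we can choose
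$$w=(1-o(1))\,\frac{6bB}{p^3}$$
within the budget. Then $w\ge cL$, so $\log L=o(w)$. Theorem 2 gives
$$N\le(1+o(1))N_0+Cp=(1+o(1))N_0 .$$
Because $N_0=o(p^2)$ and $b\ge p^{3/4}$, the failure probability tends to zero. For general $n$, run the same scheme one sample at a time within each task. This uses fewer than $n$ additional samples.

**Label noise.** The lower bound persists by Remark 1. In Appendix C, noise adds at most $2\sigma$ to $\|U(\theta-\mu)-z\|$, except with probability $e^{-cp}$ per block. Here $Lw=O(B/p^2)=o(\log(1/\varepsilon))$. For $\sigma\le\varepsilon^2$, the addition is therefore less than the unused margin $\frac14r2^{-Lw}$, and the proof is unchanged. ∎

## E Proof of Proposition 1

For $n=1$, the coefficient in (1) is
$$\sum_{k=1}^{p-1}\frac{k(k+3)}2=\frac{p(p-1)(p+4)}6 .$$
Take $B=\max_tB_t$. If $B$ exceeds the claimed leading term, the lower bound is immediate. Otherwise $\log(2+B)=O_p(\log\log(1/\varepsilon))$, and it follows from (1).

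For the upper bound, use only the last $p$ samples. After $j<p$ of them, forward the $j(p+1-j)$ free entries of the reduced row echelon form, rounded to multiples of $\varepsilon/K$.

In exact arithmetic, all pivots are nonzero almost surely. With probability at least $2/3$, they are bounded away from zero and all entries are bounded, by constants depending only on $p$. Near these values, the finitely many update maps have Lipschitz constants bounded in terms of $p$. A large enough $K=K(p)$ therefore gives final error at most $\varepsilon\sqrt p$. Each entry takes $\log(1/\varepsilon)+O_p(1)$ bits, and
$$\sum_{j=1}^{p-1}j(p+1-j)=\frac{p(p-1)(p+4)}6 .\qquad∎$$
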